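# Gradient Descent in Matrix Factorization: Nearly Quadratic Entropy on the Convergence Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang and Montúfar proved that gradient descent in matrix factorization has topological entropy at least $\log 3$. We determine how far this bound can be raised, up to a factor $n^{o(1)}$. For $n\times n$ factors and any target of rank at most $n/2$, the boundary of the convergence region carries entropy $n^{2-o(1)}$, throughout their range of step sizes. The entropy never exceeds $2n^2\log 3$. On the orthogonal initializations, where chaos was previously established, it is at most $2n\log 3$. The entropy lower bound extends to all targets and to $\ell_2$ regularization when the step size is small and the initialization correspondingly large. The proof makes the dynamics carry out Strassen's degeneration of matrix multiplication into independent scalar products.

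## 1 Introduction

Near its critical step size, gradient descent no longer behaves like a discretized flow. Liang and Montúfar (2025) made this precise for matrix factorization. For a scalar target they identified the convergence region, showed that the dynamics on its boundary projects onto the cubic Chebyshev map, and deduced that the topological entropy is at least $\log 3$. For matrix targets they obtained the same bound on a set $\mathcal W$ of orthogonal initializations, where the problem splits into scalar ones. They left the dynamics off $\mathcal W$ open.

With $n\times n$ factors, the splitting gives $n$ independent chaotic systems and hence entropy $n\log 3$. The model, however, has $2n^2$ parameters. This gap raises two questions:

> *How large is the topological entropy of gradient descent in matrix factorization?*
>
> *How much of it do the orthogonal initializations account for?*

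For low-rank targets we show that the entropy is $n^{2-o(1)}$, and that $\mathcal W$ accounts for a fraction $n^{-1+o(1)}$ of it. The additional chaos lives in the off-diagonal entries of the Gram matrices. Each entry is coupled to a whole row and column by matrix multiplication, and the main task is to separate almost quadratically many of them. We do this without modifying the loss or the algorithm, by choosing the chaotic itineraries of the $n$ diagonal entries.

### 1.1 Main Contributions

- For every target of corank $k$, with $k$ large, we construct a compact invariant set on the convergence boundary with entropy at least $k^2e^{-21\sqrt{\log k}}$.
- We show that the exponent $2$ is optimal, and that no superlinear bound can be obtained within $\mathcal W$.
- We extend the entropy bound to every target and every regularization parameter, for all sufficiently small step sizes.

### 1.2 Related Work

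**Large Step Sizes in Matrix Factorization.** Wang et al. (2022) proved convergence and balancing beyond the classical step size threshold. More recently, Moon (2026) extended the Lyapunov geometry of Liang and Montúfar to rank-one factorization. Hofmann (2026) studied the dynamics past the edge of stability in scalar and wider linear models, and MacDonald and Vidal (2026) analyzed it near a manifold of flat minima.

**Chaos in Optimization.** Kong and Tao (2020) and Chen et al. (2024) established Li–Yorke chaos for one-dimensional gradient descent dynamics. Entropy proportional to the number of variables, called extensive chaos, has been derived for random recurrent networks (Clark, 2026). For gradient descent in matrix factorization we know of no earlier bound that grows faster than $n$.

**Sources of the Method.** Our weights come from Strassen's (1987) monomial degeneration of matrix multiplication. We use them with vector labels, in the spirit of Behrend (1946) and Ruzsa and Szemerédi (1978). Rescaling a long return map to a polynomial model is a standard device in homoclinic bifurcation theory (see Turaev, 2015). Continuing the solutions of a degenerate limit in a sequence space is the anti-integrable method of Aubry and Abramovici (1990). What is new here is that the required weights and couplings occur along an orbit of gradient descent itself.

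## 2 Preliminaries

We consider

$$L(U,V)=\tfrac12\|U^\top V-Y\|_F^2+\tfrac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big),\qquad U,V,Y\in\mathbb R^{n\times n},\quad\lambda\ge0, \tag{1}$$

and the map $\mathrm{GD}_\eta(\theta)=\theta-\eta\nabla L(\theta)$. After an orthogonal change of variables, $Y$ is diagonal with nonnegative entries.

The *convergence region* $\mathcal D_\eta$ consists of the initializations whose orbits converge to a global minimizer. With $u^i,v^i$ denoting columns, the orthogonal initializations are

$$\mathcal W=\{(U,V):\langle u^i,u^j\rangle=\langle u^i,v^j\rangle=\langle v^i,v^j\rangle=0\text{ for all }i\ne j\}.$$

A set $K$ is invariant if $\mathrm{GD}_\eta(K)\subset K$. We write $h(\mathrm{GD}_\eta;S)$ for the supremum of the topological entropy over compact invariant subsets of $S$, and $h(\mathrm{GD}_\eta)$ when $S$ is the whole space. Thus orbits that escape to infinity contribute nothing. Logarithms are natural.

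## 3 Low-Rank Targets

Proofs for this section and the next are in the appendix.

**Theorem 1.** *There is an absolute constant $k_0$ with the following property. Let $\lambda=0$, $\eta\|Y\|_2<1$ and $k=n-\operatorname{rank}Y\ge k_0$. Then $\mathrm{GD}_\eta$ has a compact invariant set $K$ such that:*

- ***Trajectory Complexity:*** *$h(\mathrm{GD}_\eta;K)\ge k^2e^{-21\sqrt{\log k}}$.*
- ***Location:*** *$K$ is disjoint from $\mathcal D_\eta$ and lies in the closure of the interior of $\mathcal D_\eta$. In particular, $K\subset\partial\mathcal D_\eta$.*

The trajectories that we count remain distinct after passing to the Gram matrices $(UU^\top,VV^\top)$ up to orthogonal conjugation. The entropy therefore does not come from the rotational symmetries of the loss.

The next result limits any further improvement. It follows from Gromov's bound for polynomial maps.

**Proposition 2.** *For all $Y,\lambda,\eta$,*

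$$h(\mathrm{GD}_\eta)\le2n^2\log3,\qquad h(\mathrm{GD}_\eta;\mathcal W)\le2n\log3.$$

Consequently, if $\lambda=0$, $\operatorname{rank}Y\le n/2$ and $\eta\|Y\|_2<1$, then uniformly in $Y$ and $\eta$,

$$h(\mathrm{GD}_\eta;\partial\mathcal D_\eta)=n^{2-o(1)},\qquad h(\mathrm{GD}_\eta;\mathcal W)=\Theta(n).$$

## 4 General Targets and the Underlying Mechanism

### 4.1 Full Rank and Regularization

**Theorem 3.** *For every $n\ge k_0$ there is $\varepsilon_n>0$ such that $\eta(\|Y\|_2+\lambda)\le\varepsilon_n$ implies*

$$h(\mathrm{GD}_\eta)\ge n^2e^{-21\sqrt{\log n}}.$$

This applies to every instance of (1) with $n\ge k_0$, once $\eta$ is small. The orbits involved have spectral norm of order $\eta^{-1/2}$, so the step size is still large relative to the curvature that they encounter.

### 4.2 Mechanism Behind the Extra Entropy

Take $Y=0$, $\lambda=0$ and $\eta=1$, and put $X=UU^\top-2I$ and $H=UU^\top+VV^\top-4I$. On $\{H=0\}$ each eigenvalue $x_i$ of $X$ follows the Chebyshev map, and we may choose its itinerary freely. In the eigenbasis of $X$, a small entry $H_{ij}$ is multiplied at each step by

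$$5+x_ix_j-x_i^2-x_j^2.$$

This multiplier expands along some pairs of periodic orbits and contracts along others. Mixing such orbits lets us prescribe the orders of magnitude of the entries $H_{ij}$.

The quadratic terms feed $H_{ik}H_{kj}$ into $H_{ij}$. We label the indices by integer vectors and arrange that, at selected times, this term has relative size $e^{-M|i+j+k|^2}$ with $M$ large. Only the triangles with $i+j+k=0$ survive. They are edge-disjoint, and there are $n^{2-o(1)}$ of them.

Four multiplications per period leave a free binary choice on at least half of these triangles. The period is only $n^{o(1)}$, which gives the bound.

## 5 Conclusion

For low-rank targets, the entropy of gradient descent is proportional to the number of parameters up to a factor $n^{o(1)}$. Almost all of it is invisible on the orthogonal initializations.

**Limitations.** The result is asymptotic, and it exceeds $n\log3$ only for extremely large $n$. It counts possible trajectories and says nothing about their probability under a random initialization. Full-rank targets are covered only when $\eta\|Y\|_2$ is small in terms of $n$.

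**Future Directions.** It remains open whether the entropy is $\Theta(n^2)$, and whether a nearly quadratic bound holds for every target with $\eta\|Y\|_2<1$.

# Appendix

- Appendix A: Quotient dynamics
- Appendix B: A periodic orbit with prescribed multipliers
- Appendix C: Construction of the horseshoe
- Appendix D: Proofs for Sections 3 and 4

Replacing $(U,V,Y,\lambda)$ by $(\sqrt\eta U,\sqrt\eta V,\eta Y,\eta\lambda)$, we assume $\eta=1$. In Appendices A–C we take $Y=0$ and $\lambda=0$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## A Quotient dynamics

### A.1 Gram coordinates

The matrices $A=UU^\top$ and $B=VV^\top$ evolve by $A'=(I-B)A(I-B)$ and $B'=(I-A)B(I-A)$. Put

$$X=A-2I,\quad H=A+B-4I,\quad T(x)=x^3-3x,\quad p(x)=(x-1)(x+2).$$

Substituting $I-B=X-I-H$ and $I-A=-(I+X)$ gives

$$\begin{aligned}X'&=T(X)-p(X)H-Hp(X)+H(X+2I)H,\\ H'&=(I+X)H(I+X)-p(X)H-Hp(X)+H(X+2I)H.\end{aligned}\tag{2}$$

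These equations commute with simultaneous orthogonal conjugation. Define

$$\phi(x,y)=5+xy-x^2-y^2,\qquad s(x,y)=\frac{p(x)+p(y)}{T(x)-T(y)}.$$

A *base orbit* is a sequence $x(t)\in(-2,2)^n$, $t\in\mathbb Z$, with $x_i(t+1)=T(x_i(t))$. A *state* $z=(\xi,H)$ at time $t$ represents the pair $(\operatorname{diag}(x(t)+\xi),H)$. Its *lifts* are the points $(U,V)$ whose $(X,H)$ is orthogonally conjugate to this pair. We write $|z|$ for the largest modulus of an entry of $z$.

**Lemma 4 (Local form).** *Let $n\ge2$, and suppose $|x_i(t)-x_j(t)|\ge\delta_0$ for all $t$ and $i\ne j$, where $0<\delta_0\le1$. There are analytic maps $\mathcal F_t$ on $\{|z|\le(\delta_0/n)^C\}$ such that gradient descent sends lifts of $z$ to lifts of $\mathcal F_t(z)$. They fix $0$, and their derivatives of order at most three are bounded by $(n/\delta_0)^C$. The linear part $\mathcal L_t$ of $\mathcal F_t$ is*

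$$\xi_i\mapsto T'(x_i)\xi_i-2p(x_i)H_{ii},\qquad H_{ij}\mapsto\phi(x_i,x_j)H_{ij}.$$

*For $i\ne j$, the quadratic part of the new $H_{ij}$ consists of products of $H_{ij}$ with $\xi_i,\xi_j,H_{ii},H_{jj}$, together with $\sum_{k\ne i,j}q_{ikj}H_{ik}H_{kj}$, where*

$$q_{ikj}=x_k+2+\phi(x_i,x_k)s(x_k,x_j)+\phi(x_k,x_j)s(x_k,x_i).\tag{3}$$

*Proof.* Apply (2), and then conjugate by the orthogonal matrix $Q$ near $I$ that diagonalizes $X'$. Its columns are $P_ie_i/(e_i^\top P_ie_i)^{1/2}$, where $P_i$ is the spectral projection of $X'$ for the eigenvalue near $x_i(t+1)$. The contour formula for $P_i$ shows that $Q$ is holomorphic and bounded on a complex polydisc of radius $(\delta_0/n)^C$. Cauchy's estimates give the derivative bounds on a polydisc of half the radius.

First-order perturbation theory gives $Q=I+S+O(|z|^2)$, with $S_{ii}=0$ and $S_{ij}=s(x_i,x_j)H_{ij}$. Thus $Q^\top H'Q=H'+H'S-SH'+O(|z|^3)$. Expanding this with (2) gives the formulas. ∎

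### A.2 Expanding and contracting pairs

The map $T$ sends each of $[-2,-1]$, $[-1,1]$, $[1,2]$ homeomorphically onto $[-2,2]$. Label these intervals $\mathtt0,\mathtt1,\mathtt2$. In the coordinate $x=-2\cos\theta$, $\theta\in[0,\pi]$, each inverse branch contracts by $1/3$. Hence every bi-infinite word determines an orbit. If two words agree on $[t,t+r)$, their orbits differ by at most $2\pi3^{-r}$ at time $t$.

We use the fixed points $0$ and $-2$, with words $\mathtt1$ and $\mathtt0$. We also use the 3-cycles through $2\cos(2\pi/13)$ and $2\cos(3\pi/7)$:

$$P\approx(1.770912,\ 0.241073,\ -0.709210),\qquad P'\approx(0.445042,\ -1.246980,\ 1.801938).$$

Their words are $\mathtt{211}$ and $\mathtt{102}$. The values of $\phi$ over one period are as follows.

| Pair | Values of $\phi$ | Product |
|---|---|---|
| $(P,P)$ | $1.86387,\ 4.94188,\ 4.49702$ | $41.42$ |
| $(P',P')$ | $4.80194,\ 3.44504,\ 1.75302$ | $29$ |
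| $(P,P')$ | $2.45394,\ 3.08631,\ -0.02791$ | $-0.211$ |

Let $\beta\approx7.09$ be the sum of the logarithms of the first two products. Let $\gamma\approx3.11$ be $-2$ times the logarithm of the modulus of the third. We need only

$$\tfrac25\beta<\gamma<\tfrac12\beta,\qquad\text{so that}\qquad\frac{\gamma}{\beta-2\gamma}>2.\tag{4}$$

A *block* is a power of one of these four words, of length at least $r_0$. Two bi-infinite words are *compatible* if time can be partitioned into intervals on which both are blocks, and single times of which no two are adjacent.

**Lemma 5 (No vanishing).** *If $r_0$ is a large enough absolute constant, orbits with compatible words satisfy $|\phi(x(t),y(t))|\ge c$ for all $t$.*

*Proof.* Otherwise there are compatible pairs with $r_0\to\infty$ and $\phi(x(0),y(0))\to0$. Pass to a subsequence along which the words converge letterwise, and the position of the next junction is constant or tends to infinity. The limit is a pair $(x,y)$ with $\phi(x,y)=0$ that some iterate of $T$ sends to a pair $(a,b)$ of points of the four cycles. Since blocks start simultaneously, either $a=b$ or they lie on different cycles.

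As $T$ is monic, $x$ and $y$ are algebraic integers. The congruence $T(x)\equiv x^3\pmod3$ gives the polynomial congruence

$$\phi(T(x),T(y))\equiv\phi(x,y)^3\pmod3.$$

Hence $\phi(a,b)/3$ is an algebraic integer.

If $a,b\in\{0,-2\}$, then $\phi(a,b)\in\{1,5\}$, a contradiction. Otherwise, after swapping, $a$ lies on a 3-cycle and $\phi(a,b)$ is one of

$$5-a^2,\qquad1-2a-a^2,\qquad5+ab-a^2-b^2\quad(a\in P,\ b\in P').$$

For $a\in P$ and $b\in P'$, the rings $\mathbb Z[a]$ and $\mathbb Z[b]$ are the rings of integers of the real cyclotomic fields of conductors $13$ and $7$ (Washington, Proposition 2.16). Their discriminants are coprime, so the $a^ib^j$ with $0\le i<6$, $0\le j<3$ form an integral basis of the compositum (Neukirch, Proposition I.2.11). Each displayed expression has a coefficient $-1$ in such a basis, so none is divisible by $3$. ∎

Fix such an $r_0\ge10$. The *gain* of two orbits over a time interval is the sum of $\log|\phi|$ over that interval. By Lemma 5 and the geometric contraction of the inverse branches, the gain over any part of a block differs by $O(1)$ from the gain of the corresponding exact cycles.

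In a *move* with signs $\sigma\in\{\pm1\}^n$ and integer size $r\ge r_0$, index $i$ reads $(\mathtt{211})^r(\mathtt{102})^r$ if $\sigma_i=1$, and $(\mathtt{102})^r(\mathtt{211})^r$ otherwise. The gain of the pair $i,j$ is

$$r\Big(\frac{\beta-\gamma}2+\frac{\beta+\gamma}2\sigma_i\sigma_j\Big)+O(1).\tag{5}$$

## B A periodic orbit with prescribed multipliers

### B.1 Weights

Let $m\to\infty$, $1\le D\le2\log m$ and $n=3(2m+1)^D$. We use the scales

$$R=m^{10},\quad E=m^{13},\quad N=m^{14},\quad M=m^{15},\quad\Lambda=m^{20}.$$

Fixed powers of $n$ and $\Lambda$ are smaller than $e^R$, and will be absorbed without comment.

Split the indices into clusters $I_1,I_2,I_3$, each labelled by $\{-m,\dots,m\}^D$. An edge $\{i,j\}$ is *inner* if its ends lie in one cluster. Otherwise it is a *cross edge*, and its *class* is the number of the cluster it avoids.

A *triangle* has one vertex in each cluster. Let $\mathcal T$ be the set of triangles whose labels satisfy $i+j+k=0$. These triangles are edge-disjoint, and

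$$|\mathcal T|=(3m^2+3m+1)^D\ge(3/4)^Dn^2/9.\tag{6}$$

For a cross edge put $\omega_{ij}=\frac12|i|^2+\frac12|j|^2+2\langle i,j\rangle$. Then $M\omega_{ij}=o(\Lambda)$, and every triangle satisfies Strassen's identity

$$\omega_{ij}+\omega_{jk}+\omega_{ki}=|i+j+k|^2.\tag{7}$$

Time will be divided into alternating *events* and *phases*, indexed by $\nu\in\mathbb Z$, with phase $\nu$ between events $\nu$ and $\nu+1$. Their *type* is $\nu$ modulo $4$. We fix the following data, with vectors indexed by class.

| Type | Output class $o_\nu$ | Level $a_\nu$ | Leading weights $\bar w_\nu$ | Drift $b_\nu$ | $\bar g_\nu=\bar w_\nu-\bar w_{\nu+1}+b_\nu$ |
|---|---|---|---|---|---|
| 1 | 2 | 6 | $(6,12,6)$ | $(0,0,-1)$ | $(1,7,-5)$ |
| 2 | 3 | 5 | $(5,5,10)$ | $(0,-1,0)$ | $(1,-4,6)$ |
| 3 | 2 | 4 | $(4,8,4)$ | $(0,0,0)$ | $(-2,5,1)$ |
| 4 | 1 | 3 | $(6,3,3)$ | $(20,-1,0)$ | $(20,-10,-3)$ |

During event $\nu$, a cross edge $e$ has weight

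$$w_e^\nu=\begin{cases}2a_\nu\Lambda-M\omega_e&\text{if }e\text{ has class }o_\nu,\\ a_\nu\Lambda+M\omega_e&\text{otherwise.}\end{cases}$$

Interpolate affinely on the phases to obtain $w_e(t)$. For $e$ of class $\alpha$, let $\psi_e(t)$ be constant on events and affine on phases, with increment $\Lambda b_{\nu,\alpha}$ across phase $\nu$. Thus $\psi_e$ is nondecreasing for class 1 and nonincreasing for classes 2 and 3.

For any edge $e=\{i,j\}$ put $\phi_e(t)=\phi(x_i(t),x_j(t))$. For $t'\le t$ let $\Phi_e(t',t)=\prod_{t'\le r<t}\phi_e(r)$ and $\Phi_e(t,t')=\Phi_e(t',t)^{-1}$. For cross edges let

$$\hat\Phi_e(t',t)=\Phi_e(t',t)\,e^{w_e(t)-w_e(t')}.$$

### B.2 Realizing the weights

**Proposition 6.** *There is a base orbit of period $\tau=\Theta(\Lambda)$. Each period consists of four events of length $O(N)$ and four phases of length $\Theta(\Lambda)$, and event $\nu$ contains a marked time $t_\nu$. The following hold.*

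1. *For all $t$ and $i\ne j$, both $|x_i(t)-x_j(t)|$ and $2-|x_i(t)|$ are at least $e^{-CN}$.*
2. *For cross edges, $\log|\hat\Phi_e(t',t)|=\psi_e(t)-\psi_e(t')+O\big(E(1+|t-t'|/\tau)\big)$.*
3. *For inner edges, the gain is at least $-CE$ over every interval and at least $1$ over a period.*
4. *Let $i,j,k$ be a triangle with $\{i,j\}$ of class $o_\nu$. Then $|q_{ikj}(t_\nu)|\ge c3^N$, whereas $|q_{ikj}(t)|\le e^E$ at unmarked times.*

*There is a second such orbit with the same division of time and the same signs of all $\phi_e(t)$. Its coefficients $q_{ikj}(t_\nu)$ in part 4 have the same signs for types 1, 2, 3 and the opposite signs for type 4.*

*Proof.* **Phases.** In phase $\nu$, an edge of class $\alpha$ requires the gain

$$G_e=w_e^\nu-w_e^{\nu+1}+\Lambda b_{\nu,\alpha}=\Lambda\bar g_{\nu,\alpha}+\zeta_{\nu,\alpha}M\omega_e,\qquad\zeta_{\nu,\alpha}\in\{0,\pm2\}.$$

We first express $G_e$ as a sum of main terms of (5), allowing nonnegative real sizes.

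The function $\omega_{ij}$ is a sum of $D$ functions of one digit of $i$ and one digit of $j$, each of size $O(m^2)$. Expand these in products of indicators, and write each indicator as $(1+f)/2$ with $f$ taking values $\pm1$. On each class, $\zeta M\omega$ becomes a sum of $O(Dm^2)$ terms $\mu f(i)f'(j)$, where $f,f'$ are sign functions, $\mu\ge0$ and

$$\textstyle\sum\mu=O(Dm^4M)=o(\Lambda).$$

For each term use two moves of size $\mu/(\beta+\gamma)$. Both have signs $f,f'$ on the two clusters concerned. On the third cluster one has all signs $+1$ and the other all signs $-1$. Together they produce $\mu ff'$ on the chosen class, plus the constant $\mu(\beta-\gamma)/(\beta+\gamma)$ on all cross edges.

What remains is a constant $\Lambda\tilde g_\alpha$ on each class, where $\tilde g=\bar g_\nu+o(1)$. The move with sign $-1$ exactly on $I_\alpha$ gains $\beta$ per unit size on class $\alpha$, and $-\gamma$ on the other two classes. The required sizes are therefore

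$$r_\alpha=\frac{\Lambda}{\beta+\gamma}\Big(\tilde g_\alpha+\frac\gamma{\beta-2\gamma}(\tilde g_1+\tilde g_2+\tilde g_3)\Big).$$

In each row of the table, the entries of $\bar g_\nu$ have positive sum, and every entry exceeds $-2$ times that sum. By (4), each $r_\alpha$ is positive and of order $\Lambda$.

Now form a *round*. It begins with $\lceil\log_2n\rceil$ moves of size $r_0$ whose signs distinguish every two indices. It continues with all the moves above, each size $r$ being replaced by $r_0+\lfloor r/R\rfloor$. The phase consists of $R$ copies of this round.

A round has $O(m^3)$ moves and length $\Theta(\Lambda/R)=\Theta(R)$. Its gain on a cross edge is $G_e/R+O(m^3)$. On an inner edge the three large moves dominate, and the gain is at least $cR$.

**Events.** In event $\nu$ the three clusters read

$$\mathtt1^{r_0}\,\mathtt1\,\mathtt1^N,\qquad\mathtt1^{r_0}\,{*}\,\mathtt0^N,\qquad\mathtt0^{r_0}\,\mathtt0\,\mathtt0^N,$$

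with $I_{o_\nu}$ reading the third word. The marked time is the position of $*$. For the first base orbit, $*=\mathtt2$ always. For the second, we change $*$ to $\mathtt1$ in events of type 4. In either case, the words of any two indices are compatible.

Since $\phi(0,-2)=\phi(-2,-2)=1$ and $\phi(0,0)=5$, the gain over any part of an event is $O(1)$ on cross edges and at least $-C$ on inner edges. The errors from the rounds add up to $O(Rm^3)=O(E)$ per period, and a partial round contributes $O(R)$. This proves parts 2 and 3.

**Separation.** At the start of a move, each $x_i$ is within $0.01$ of $1.77$ or $0.45$, according to its sign. Every round therefore separates every two indices by at least $1$ at some time. Since $T$ is $9$-Lipschitz and fixes $\pm2$, part 1 follows.

Let $i,j,k$ read the first, second and third words of event $\nu$. At $t_\nu$ their values are near $0,1,-2$. During the last block, except possibly at its last step, $|x_i|\le1/2$ and $x_j,x_k\le-1$. Hence, from any time, the ends of a cross edge reach distance $1/2$ within $O(R)$ steps, unless the edge is such a pair $\{j,k\}$ during a last block. Apart from this exception their distance is at least $e^{-CR}$, so $|s|\le e^{CR}$ at the preceding time.

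**The large coefficient.** Let $t'=t_\nu+N+1$ be the start of the next phase. The angles $\theta_j,\theta_k$ at time $t'$ lie in $[1.5,2.8]$ and differ by at least $e^{-CR}$. For $0\le r\le N$, the angles at time $t'-r$ are $3^{-r}\theta_j$ and $3^{-r}\theta_k$. Thus, at time $t'-r$ with $1\le r\le N+1$,

$$c\,9^{-r}\le\frac{T(x_k)-T(x_j)}{\theta_k-\theta_j}\le C\,9^{-r}.\tag{8}$$

For $r\le N$ we have $|p(x_j)|+|p(x_k)|\le C9^{-r}$, so again $|s(x_k,x_j)|\le e^{CR}$.

At $t_\nu$ write $x_j=1+\epsilon$. Then $\epsilon^2(3+\epsilon)=T(x_j)+2=\Theta(9^{-N})$. So $|\epsilon|=\Theta(3^{-N})$, and $\epsilon>0$ exactly when $*=\mathtt2$. We have $p(x_j)=\epsilon(3+\epsilon)$, $p(x_k)=O(9^{-N})$ and $\phi(x_i,x_k)=1+o(1)$. By (3) and (8), $|q_{ikj}(t_\nu)|\ge c3^N$, with the sign of $\epsilon(\theta_k-\theta_j)$. This proves part 4.

The two base orbits differ by $O(3^{-N})$ at marked times of type 4. By contraction of the inverse branches, this holds at all times. The signs of $\phi_e$ and of $\theta_k-\theta_j$ therefore agree, while $\epsilon$ changes sign exactly in events of type 4. ∎

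## C Construction of the horseshoe

### C.1 Isolating the triangles

Call $\xi_i$, $H_{ii}$ and the entries on inner edges *inner coordinates*, and give them the constant weight $5\Lambda$. For a sequence of states and any coordinate $e$, put $\hat z_e(t)=e^{w_e(t)}z_e(t)$. Let $\mathcal B$ be the Banach space with norm $\|z\|=\sup_{e,t}|\hat z_e(t)|$. All weights change by $O(1)$ per step.

Define $(\mathcal Nz)(t)=\mathcal F_t(z(t))-\mathcal L_tz(t)$. Let $W_\nu$ be the set of times within $M$ of event $\nu$. These windows are disjoint.

At event $\nu$, a triangle $\Delta\in\mathcal T$ has one *output edge* $o$, of class $o_\nu$, and two *input edges* $e,e'$. Let $\mathcal N_*$ consist of just the terms

$$(\mathcal N_*z)_o(t)=q(t)z_e(t)z_{e'}(t),\qquad\Delta\in\mathcal T,\ t\in W_\nu,$$

where $q$ is the coefficient (3). Let $\mathcal B_1\subset\mathcal B$ consist of the sequences supported on the sets $\{o\}\times W_\nu$ that occur here.

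**Lemma 7.** *There is a linear operator $\mathcal G$ on $\mathcal B$, of norm at most $e^{CN}$, such that $z=\mathcal Gg$ solves $z(t+1)=\mathcal L_tz(t)+g(t)$. The quadratic map $\mathcal N_*$ has norm at most $e^{CN}$. For each fixed $C_1$ and large $m$, the supremum and the Lipschitz constant of $\mathcal N-\mathcal N_*$ on $\{\|z\|\le e^{C_1N}\}$ are at most $e^{-cM}$.*

*Proof.* On edges, define

$$(\mathcal Gg)_e(t)=\begin{cases}\sum_{t'<t}\Phi_e(t'+1,t)g_e(t')&\text{for classes 2 and 3},\\ -\sum_{t'\ge t}\Phi_e(t'+1,t)g_e(t')&\text{for class 1 and inner edges.}\end{cases}\tag{9}$$

By parts 2 and 3 of Proposition 6, the weighted kernels are at most $e^{CE}$ and decay geometrically from period to period.

Use the second formula also for $H_{ii}$. Its multiplier $5-x_i^2$ is always at least $1$, and is at least $2$ at some time in each period. Then solve for $\xi_i$ in the same way, using

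$$|(T^r)'(x_i)|=3^r\sqrt{\frac{4-T^r(x_i)^2}{4-x_i^2}}\ge3^re^{-CN}.$$

This proves the bound on $\mathcal G$.

In weighted variables, a monomial acquires the factor $e^{-\rho}$, where its *slack* $\rho$ is the sum of the weights of its factors minus the weight of its output. All derivatives in Lemma 4 are at most $e^{CN}$. Since $N=o(M)$, it suffices to show that the terms of $\mathcal N_*$ have nonnegative slack and that all other terms have slack at least $cM$.

Let $a(t)\in[3,6]$ interpolate the levels. Up to $o(\Lambda)$, cross edges have weights in $[a(t)\Lambda,2a(t)\Lambda]$. By Lemma 4 there are four cases.

- The Taylor remainder of order three has slack at least $(3\min(a,5)-2a)\Lambda-o(\Lambda)\ge2\Lambda$.
- A quadratic term with inner output has slack at least $(6-5)\Lambda-o(\Lambda)$.
- In a quadratic term with cross output and an inner factor, the other factor has the class of the output. The slack is $5\Lambda-o(\Lambda)$.
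- Every other term comes from a triangle. By (7), its slack is $M|i+j+k|^2$ at events with the corresponding output class. At other events it is $2a_\nu\Lambda+o(\Lambda)$.

In the last case the slack is affine on phases, so it is always at least $M$ for triangles outside $\mathcal T$. Consecutive events have different output classes. For triangles in $\mathcal T$, the slack therefore grows at rate at least $c$ away from the events where it vanishes, and it is at least $cM$ outside their windows. ∎

### C.2 The equation on one triangle

Let $\mathcal K=\mathcal N_*\circ\mathcal G$. For $u\in\ell^\infty(\mathcal T\times\mathbb Z)$, a fixed triangle and a fixed period $l$, abbreviate $u_{\Delta,4l+1},\dots,u_{\Delta,4l+4}$ to $u_1,\dots,u_4$. Write $u_2^-$ for the value of $u_2$ in period $l-1$.

**Lemma 8.** *There is a linear map $\Psi:\ell^\infty(\mathcal T\times\mathbb Z)\to\mathcal B_1$ with $\|u\|\le\|\Psi u\|\le e^{CN}\|u\|$ and $\mathcal K(\mathcal B_1)\subset\operatorname{ran}\Psi$. Moreover,*

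$$\mathcal K(\Psi u)=\Psi\big(\Pi(u)+\Pi'(u)\big),$$

*where $\Pi'$ is a quadratic map of norm at most $e^{-\Lambda/3}$, and on each triangle and period*

$$\Pi(u)=\big(\kappa_1u_4u_2^-,\ \kappa_2u_4u_1,\ \kappa_3u_4u_2,\ \kappa_4u_3u_2\big).\tag{10}$$

*The $\kappa_\nu$ depend on the triangle but not on the period, and $1\le|\kappa_\nu|\le e^{CN}$. For one of the two base orbits, at least half of the triangles in $\mathcal T$ have $\kappa_3\kappa_4>0$.*

*Proof.* Define $\chi_{\Delta,\nu}$, supported on $\{o\}\times W_\nu$, by

$$\chi_{\Delta,\nu}(t)=q(t)\,\Phi_e(t_\nu,t)\,\Phi_{e'}(t_\nu,t)\,e^{-w_e(t_\nu)-w_{e'}(t_\nu)},$$

and put $\Psi u=\sum u_{\Delta,\nu}\chi_{\Delta,\nu}$. The weighted value of $\chi_{\Delta,\nu}$ is $q\hat\Phi_e\hat\Phi_{e'}e^{-\rho}$, with $\rho\ge0$.

By the table, an input class has nonnegative drift just before its event and nonpositive drift just after it. So both factors $\hat\Phi$ have modulus at most $e^{CE}$ on $W_\nu$. The weighted value is therefore at most $e^{CE}$ in modulus except at $t_\nu$, where it equals $q(t_\nu)$. The supports are disjoint, and the bounds on $\Psi$ follow.

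If $g\in\mathcal B_1$ and $z=\mathcal Gg$, the input edges solve the homogeneous linear equation throughout $W_\nu$. Hence

$$\mathcal K(g)=\sum_{\Delta,\nu}\hat z_e(t_\nu)\hat z_{e'}(t_\nu)\,\chi_{\Delta,\nu}.\tag{11}$$

Now take $g=\Psi u$. The *parent* $\nu'$ of an input edge $e$ at event $\nu$ is the nearest event with output $e$ that contributes to (9). It is the next such event for class 1, and the previous one for classes 2 and 3. The parents at events $1,2,3,4$ are

$$(4,2^-),\qquad(4,1),\qquad(4,2),\qquad(3,2).$$

In each case the table shows that $\psi_e(t_{\nu'})=\psi_e(t_\nu)$. It also shows that every other contributing window is separated from $t_\nu$ by a whole phase of nonzero drift. Consequently,

$$\hat z_e(t_\nu)=\pi_{\nu'\nu}\,u_{\Delta,\nu'}+O(e^{-\Lambda/2}\|u\|),$$

where $\pi_{\nu'\nu}$ is the weighted value of $\mathcal G\chi_{\Delta,\nu'}$ at $(e,t_\nu)$ and the error is linear in $u$.

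In the sum (9) for $\pi_{\nu'\nu}$, the term at $t_{\nu'}$ has modulus at least $c3^Ne^{-CE}$. The other terms total at most $CMe^{CE}$. Since $E=o(N)$, the marked term dominates. Thus $1\le|\pi_{\nu'\nu}|\le e^{CN}$, and its sign is that of $q(t_{\nu'})\Phi_e(t_{\nu'}+1,t_\nu)$, reversed for class 1. Substituting in (11) gives (10).

Finally, $\kappa_3\kappa_4=\pi_{43}\pi_{23}\pi_{34}\pi_{24}$ has exactly one factor whose parent has type 4. By Proposition 6, it has opposite signs for the two base orbits. ∎

Fix the base orbit given by Lemma 8, and let $\mathcal T_+$ be the set of triangles with $\kappa_3\kappa_4>0$. When all entries are nonzero, eliminating $u_1$ and $u_3$ turns $u=\Pi(u)$ into

$$\kappa_3\kappa_4u_2^2=1,\qquad u_2=\kappa_1\kappa_2u_4^2\,u_2^-.\tag{12}$$

On a triangle in $\mathcal T_+$, this is solved in period $l$ by

$$u_2=\operatorname{sgn}(\kappa_1\kappa_2)^l(\kappa_3\kappa_4)^{-1/2},\qquad u_4=\pm|\kappa_1\kappa_2|^{-1/2}.$$

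*The sign of $u_4$ can be chosen independently for every triangle in $\mathcal T_+$ and every period.*

Call a solution of $u=\Pi(u)$ *admissible* if, for some $l_0\in\mathbb Z\cup\{\pm\infty\}$, its nonzero entries are exactly those on $\mathcal T_+$ in periods $l\le l_0$. Call it *full* if $l_0=+\infty$. Setting a full solution to zero after any period gives an admissible solution. By (12), the moduli of the nonzero entries are fixed numbers in $[e^{-CN},e^{CN}]$.

### C.3 From the model to true orbits

Put $\delta=e^{-N\sqrt m}$. For fixed $C,c$ and large $m$, we have $e^{CN}\delta=o(1)$ and $e^{-cM}\le\delta^2$.

**Proposition 9.** *For admissible $u$ and $f\in\mathcal B$ with $\|f\|\le\delta^2$, the equation $g=\mathcal N(\mathcal Gg)+f$ has exactly one solution with $\|g-\Psi u\|\le\delta$. The sequence $z^{u,f}=\mathcal Gg$ satisfies*

$$z(t+1)=\mathcal F_t(z(t))+f(t),\qquad|z(t)|\le e^{-2\Lambda}.$$

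*It depends continuously on $(u,f)$ for pointwise convergence.*

*Proof.* We first show that $I-D\Pi(u)$ has an inverse of norm at most $e^{CN}$. Where $u$ is nonzero, write the variation of $u_\nu$ as $u_\nu v_\nu$ and the right-hand side as $u_\nu y_\nu$. The linear system becomes

$$v_1-v_4-v_2^-=y_1,\quad v_2-v_4-v_1=y_2,\quad v_3-v_4-v_2=y_3,\quad v_4-v_3-v_2=y_4.$$

It forces $v_2=-(y_3+y_4)/2$ and $v_4=(v_2-v_2^--y_1-y_2)/2$. The first and third equations then determine $v_1$ and $v_3$. In a period where $u$ vanishes, the last three rows of $D\Pi$ vanish. This determines the last three unknowns, and the first row determines the remaining one. The bound follows, and it survives adding $\Pi'$ to $\Pi$.

Let $\mathcal A=D\mathcal K(\Psi u)$. By Lemma 8, $\mathcal A$ maps $\mathcal B$ into $\mathcal B_1$, and $\mathcal B_1$ into the closed subspace $\operatorname{ran}\Psi$. On that subspace $I-\mathcal A$ has an inverse $\mathcal J$ of norm at most $e^{CN}$. Hence on $\mathcal B$,

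$$(I-\mathcal A)^{-1}=I+\mathcal A+\mathcal J\mathcal A^2,$$

which also has norm at most $e^{CN}$.

Consider the map

$$g\mapsto g-(I-\mathcal A)^{-1}\big(g-\mathcal N(\mathcal Gg)-f\big)\tag{13}$$

on the closed ball of radius $\delta$ about $\Psi u$. By Lemmas 7 and 8, it moves the center by at most $e^{CN}\delta^2$ and has Lipschitz constant at most $e^{CN}\delta$. It is therefore a contraction of the ball. The bound on $|z(t)|$ follows because $\|z\|\le e^{CN}$ and all weights are at least $3\Lambda-o(\Lambda)$.

The series defining $\mathcal G$ converge uniformly on bounded subsets of $\mathcal B$. If the data converge pointwise, every pointwise limit point of the solutions thus solves the limiting equation in the limiting ball. Uniqueness gives continuity. ∎

## D Proofs for Sections 3 and 4

### D.1 Counting trajectories

Given a large integer $k$, let $D=\lceil\sqrt{\log k}\rceil$, and let $m$ be the largest integer with $n_0:=3(2m+1)^D\le k$. Then $\log m\sim\sqrt{\log k}$ and $n_0\sim k$. We apply Appendices B and C in dimension $n_0$.

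Let $e(\Delta)$ be the class 1 edge of $\Delta$. For $\sigma\in\{\pm1\}^{\mathcal T_+}$, let $K_\sigma$ be the compact set of lifts of those states at time $t_3$ that satisfy

$$|z|\le e^{-2\Lambda},\qquad\sigma_\Delta H_{e(\Delta)}\ge e^{-5\Lambda}\quad\text{for all }\Delta\in\mathcal T_+.$$

For full $u$, the weighted entry of $z^{u,f}$ on $e(\Delta)$ at time $t_3+l\tau$ is $\pi_{43}u_{\Delta,4l+4}+O(e^{CN}\delta)$. The weight there is $4\Lambda+o(\Lambda)$. The freedom in the signs of $u_4$ therefore gives:

**(∗)** For every sequence $(\sigma^l)_{l\in\mathbb Z}$ there is a full $u$ such that, for all $l$ and all $\|f\|\le\delta^2$, the lifts of $z^{u,f}(t_3+l\tau)$ lie in $K_{\sigma^l}$.

Suppose $K_\sigma$ meets $K_{\sigma'}$. The gaps between the $x_i(t_3)$ are much larger than $e^{-2\Lambda}$, so the two states are conjugate by a diagonal sign matrix. These matrices act on the patterns $\sigma$ with orbits of size at most $2^{n_0}$. Choosing one pattern from each orbit gives at least $2^{|\mathcal T_+|-n_0}$ pairwise disjoint compact sets $K_\sigma$.

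A compact invariant set whose orbits visit these sets in every order, at intervals of $\tau$, has entropy at least

$$\frac{(|\mathcal T|/2-n_0)\log2}{\tau}\ge c\,\frac{(3/4)^Dk^2}{m^{20}}\ge k^2e^{-21\sqrt{\log k}}.\tag{14}$$

Here we used (6) and $20+\log(4/3)<21$.

### D.2 Proof of Theorem 1

Write $Y=\operatorname{diag}(0_{n_0},\Sigma)$. Consider block-diagonal $U,V$ whose second blocks both equal $\Sigma^{1/2}$. The second blocks are fixed by gradient descent, and the first blocks follow the dynamics with zero target. We identify points with their first blocks.

**Entropy.** Let $K$ consist of all lifts of $z^{u,0}(t)$, with $u$ full and $t\in\mathbb Z$. It is invariant by Lemma 4. By uniqueness in Proposition 9, shifting $u$ by one period shifts $z^{u,0}$ by $\tau$, so it suffices to take $0\le t<\tau$. The full solutions form a compact set for pointwise convergence, so $K$ is compact. The entropy bound follows from (∗) and (14).

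**Location.** At marked times, the loss along an orbit in $K$ is

$$\tfrac12\operatorname{tr}(AB)=\tfrac12\sum_i(4-x_i^2)+o(1)\ge1.$$

Thus $K\cap\mathcal D_\eta=\varnothing$.

Let $\theta_*$ be the global minimizer whose first blocks vanish. We check by the standard Łojasiewicz argument (see Absil et al., 2005) that it is interior to $\mathcal D_\eta$. Its Hessian has norm at most $2\|Y\|_2<2$. Near $\theta_*$, each step therefore decreases $L$ by a fixed multiple of $\|\nabla L\|^2$. By the Łojasiewicz inequality, $\|\nabla L\|$ is there at least a fixed multiple of $L^\vartheta$, for some $\vartheta\in(0,1)$. So the length of a step is at most a fixed multiple of the decrease in $L^{1-\vartheta}$. An orbit starting sufficiently near $\theta_*$ has small total length, and it converges to a nearby critical point, at which $L=0$.

We use one consequence of Liang and Montúfar (2025, Theorem 1). For the scalar loss $(uv)^2/2$ with step size $1$, every point of the circle $u^2+v^2=4$ is a limit of initializations that converge to $(0,0)$. Applying this to each index gives a diagonal state $z_*$ at time $0$, with $|z_*|\le e^{-6\Lambda}$, whose lifts converge to $\theta_*$. By continuity, the lifts of all states sufficiently near $z_*$ are interior to $\mathcal D_\eta$.

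Let $f^l$ equal $-z_*$ at time $2l\tau-1$ and vanish at other times. Then $\|f^l\|\le\delta^2$. For the data $(0,f^0)$ we have $\mathcal A=0$, and the iteration (13) preserves diagonal sequences that vanish for $t\ge0$. This is because $\mathcal G$ solves for diagonal coordinates backward in time. Hence $z^{0,f^0}(0)=0$.

Now fix a point of $K$, a lift of $z^{u,0}(t)$. Let $u^l$ be $u$ set to zero after period $l$, and let $z^l=z^{u^l,f^l}$. The data converge pointwise to $(u,0)$, so $z^l(t)\to z^{u,0}(t)$. After a time shift by $2l\tau$ they converge to $(0,f^0)$, so $z^l(2l\tau)\to0$.

It follows that the unforced orbit starting from $z^l(t)$ arrives at time $2l\tau$ at the state $z^l(2l\tau)+z_*$, which tends to $z_*$. For large $l$, the lifts of $z^l(t)$ are therefore interior to $\mathcal D_\eta$.

Every lift has the form $(QA^{1/2}O,QB^{1/2}O')$, where $A,B$ are the Gram matrices of the state and $Q,O,O'$ are orthogonal. Keeping these three matrices fixed gives lifts of $z^l(t)$ that converge to the chosen point of $K$. ∎

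### D.3 Proof of Proposition 2

Gromov's bound states that a polynomial self-map of $\mathbb R^d$ of degree at most $r$ has entropy at most $d\log r$ on every compact invariant set (see Newhouse, 1988). Gradient descent is cubic on $\mathbb R^{2n^2}$, which gives the first inequality.

On $\mathcal W$ the columns decouple (Liang and Montúfar, 2025). With $\varrho_i=\langle u^i,v^i\rangle-Y_{ii}$, the update is

$$u^i\pm v^i\mapsto(1-\lambda\mp\varrho_i)(u^i\pm v^i).$$

Write $u^i\pm v^i=a_i^\pm e_i^\pm$, with real $a_i^\pm$ and unit vectors $e_i^\pm$. The unit vectors can be kept fixed. Since $\varrho_i=((a_i^+)^2-(a_i^-)^2)/4-Y_{ii}$, the scalars evolve by a cubic map of $\mathbb R^{2n}$.

A compact invariant subset of $\mathcal W$ is thus a factor of a compact invariant set for the product of this cubic map with the identity on a product of spheres. Its entropy is at most $2n\log3$. ∎

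### D.4 Proof of Theorem 3

Take $k=n$ in Appendix D.1. Since $Y$ is diagonal, matrices supported on the first $n_0\times n_0$ block form an invariant subspace, to which we restrict. Put $\varepsilon=\|Y\|_2+\lambda$. On bounded sets, $\mathrm{GD}$ differs by $O(\varepsilon)$ from the map with $Y=0$ and $\lambda=0$. It still commutes with $(U,V)\mapsto(QU,QV)$ for orthogonal $Q$.

Fix a full $u$ and a horizon $\bar t$. Let $f$ be supported on $[0,\bar t)$ with $\|f\|\le\delta^2$. Let $A_t,B_t$ be the Gram matrices represented by $z^{u,f}(t)$. They are uniformly positive definite by part 1 of Proposition 6.

Starting from $(U_0,V_0)=(A_0^{1/2},B_0^{1/2})$, we define pairs $(U_t,V_t)$ with these Gram matrices recursively. Let

$$(\tilde U,\tilde V)=Q^\top\mathrm{GD}(U_t,V_t),$$

where $Q$ is the orthogonal matrix near $I$ that makes $\tilde U\tilde U^\top$ diagonal. Write the state of $(\tilde U,\tilde V)$ as $\mathcal F_t(z^{u,f}(t))+\tilde f(t)$, and set

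$$U_{t+1}=A_{t+1}^{1/2}(\tilde U\tilde U^\top)^{-1/2}\tilde U,\qquad V_{t+1}=B_{t+1}^{1/2}(\tilde V\tilde V^\top)^{-1/2}\tilde V.$$

The eigenvalue gaps are bounded below. For small $\varepsilon$ the recursion is therefore well defined, and $|\tilde f(t)|\le C_n\varepsilon$ with $C_n$ independent of $u,f,t,\bar t$.

Choose $\varepsilon_n$ so that $\varepsilon\le\varepsilon_n$ implies $\|\tilde f\|\le\delta^2$. By Proposition 9, $f\mapsto\tilde f$ is then a continuous self-map of a finite-dimensional closed ball. Brouwer's theorem gives a fixed point. At that point $(U_{t+1},V_{t+1})=(\tilde U,\tilde V)$ at every step. Undoing the left rotations gives a true orbit of length $\bar t$, consisting of lifts of $z^{u,f}$.

These orbits lie in the compact set $\{\|U\|_2,\|V\|_2\le3\}$. By (∗), they visit any prescribed sequence of the sets $K_\sigma$ up to time $\bar t$. Letting $\bar t\to\infty$ along a convergent subsequence of initial points gives an infinite orbit with the same properties. The points whose forward orbits stay in this compact set form a compact invariant set, and (14) bounds its entropy from below. ∎
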